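# Sharp Initialization-Robustness Guarantees for Training-Free Neural Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free neural active learning replaces the variance $\sigma^2_{\rm NN}$ of a trained network over its random initialization by a Gaussian process posterior variance $\sigma^2_{\rm NTKGP}$. The existing guarantee for this replacement is additive, and its error grows with the size and ill-conditioning of the training set. For infinitely wide deep ReLU networks we prove
$$c\,\sigma^6_{\rm NTKGP}\le\sigma^2_{\rm NN}\le C\,\sigma^4_{\rm NTKGP}$$
at every test point and for every training set. The constants depend on neither the training set nor the input dimension, and both exponents are optimal. The lower bound holds for arbitrary inputs and biases. The upper bound holds when the network has no biases or the inputs are normalized, and we show that it fails without such a condition.

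## 1. Introduction

Two networks trained on the same data from different initializations can disagree at a test point. Hemachandra et al. (2023) proposed to reduce this disagreement through the choice of the data to be labelled. Their EV-GP criterion minimizes the posterior variance $\sigma^2_{\rm NTKGP}$ of a Gaussian process (GP) whose covariance is the neural tangent kernel (NTK) $\Theta$. This quantity is a surrogate for the output variance $\sigma^2_{\rm NN}$, so one needs to know how much it says about $\sigma^2_{\rm NN}$.

Two answers are known for arbitrary training sets $\mathcal X$. He et al. (2020) proved $\sigma^2_{\rm NN}\le\sigma^2_{\rm NTKGP}$. For ReLU networks with $L\ge2$ hidden layers and $|\Theta|\le B$, Theorem 3.1 of Hemachandra et al. (2023) gives
$$|\sigma^2_{\rm NN}-\alpha\,\sigma^2_{\rm NTKGP}|\le\beta,\qquad \beta={\rm poly}\big(|\mathcal X|,B,L,\lambda_{\min}(\Theta_{\mathcal X})^{-1}\big).\tag{1}$$
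Since $\beta$ does not shrink with the variances, (1) is uninformative once they are small, which is the regime that active learning aims for. Removing the dependence on $\mathcal X$ is not enough: the inequality of He et al. already gives (1) with $\alpha=1/2$ and $\beta=B/2$.

We therefore compare the two variances without any additive error (Sec. 3.1). The output variance is at least a constant times the cube of the surrogate. For bias-free networks or normalized inputs, it is also at most a constant times the square of the surrogate, which doubles the exponent of He et al. We then show that neither exponent can be improved (Sec. 3.2), and give consequences for the generalization error and the EV-GP criterion (Secs. 3.3 and 3.4).

## 2. Problem Setup and Background

We use the fully connected network of Hemachandra et al. (2023, Assumption A.2). It has inputs in $\mathbb R^d$, $L\ge2$ hidden layers, activation $\sqrt2\max(\cdot,0)$, unit weight variance and bias variance $\sigma_b^2\ge0$. If $\sigma_b=0$, inputs are nonzero. As in (1), the width is infinite, training minimizes the unregularized squared loss until convergence, and $\mathcal X=\{x_i\}$ is a finite set whose Gram matrix $\Theta_{\mathcal X}$ is invertible.

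### 2.1 Neural Tangent Kernels

The dual activation and its derivative are
$$\rho(t)=\tfrac1\pi\big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\big),\qquad\rho'(t)=1-\tfrac1\pi\arccos t .$$
Each has nonnegative Taylor coefficients summing to $1$. Put
$$q_\ell(y)=\|y\|^2+(\ell+1)\sigma_b^2,\qquad c_\ell(y,z)=\mathcal K^{(\ell)}(y,z)\big/\sqrt{q_\ell(y)q_\ell(z)} .$$
The standard recursion with all layers trained (Jacot et al., 2018) starts from $\mathcal K^{(0)}=\Theta^{(0)}=y\cdot z+\sigma_b^2$ and reads
$$\mathcal K^{(\ell+1)}=\sqrt{q_\ell(y)q_\ell(z)}\,\rho(c_\ell)+\sigma_b^2,\qquad\Theta^{(\ell+1)}=\mathcal K^{(\ell+1)}+\rho'(c_\ell)\,\Theta^{(\ell)}.\tag2$$
The covariance at initialization is $\mathcal K=\mathcal K^{(L)}$, and the NTK is $\Theta=\Theta^{(L)}$.

### 2.2 Gaussian Processes

All measures below are signed and finitely supported. We write $\mu(f)=\int f\,d\mu$. For a kernel $k$ we write $k[\mu,\eta]=\iint k\,d\mu\,d\eta$ and $k[\mu]=k[\mu,\mu]$. The relation $k\preceq k'$ means that $k'-k$ is positive semidefinite (PSD). Products and powers of kernels are pointwise. By the Schur product theorem, multiplication by a PSD kernel preserves $\preceq$.

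The *residual* of $x$ given $\mathcal X$ is $\nu=\delta_x-\sum_iw_i\delta_{x_i}$, where $w=\Theta_{\mathcal X}^{-1}\Theta_{\mathcal Xx}$. The trained output at $x$ is Gaussian (Lee et al., 2019), and its mean is the $w$-weighted sum of the labels. In terms of $\nu$, the usual formulas for its variance and for the GP posterior variance are
$$\sigma^2_{\rm NN}(x|\mathcal X)=\mathcal K[\nu],\qquad\sigma^2_{\rm NTKGP}(x|\mathcal X)=\Theta[\nu]=\Theta[\delta_x,\nu].\tag3$$
The last equality holds because $\Theta[\delta_{x_i},\nu]=0$ for all $i$.

## 3. Initialization-Robustness Guarantees

### 3.1 Approximation Quality for Arbitrary Training Sets

**Theorem 3.1 (Informal).** *The following hold for every $d$, $\mathcal X$ and $x$.*

*(i) For arbitrary inputs and biases,*
$$\sigma^2_{\rm NN}(x|\mathcal X)\ \ge\ \frac{\sigma^6_{\rm NTKGP}(x|\mathcal X)}{8(L+1)^3\,\Theta(x,x)^2}.$$

*(ii) If $\sigma_b=0$, or if all inputs have the same norm, then*
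$$\sigma^2_{\rm NN}(x|\mathcal X)\ \le\ \frac{{\rm poly}(L)}{\|x\|^2}\ \sigma^4_{\rm NTKGP}(x|\mathcal X).$$

Neither $|\mathcal X|$ nor $\lambda_{\min}(\Theta_{\mathcal X})$ appears. The training points may cluster, leave large gaps, or lie on a low-dimensional set.

We sketch the proof. For (i), we write $\mathcal K=\sum H_n$ and $\Theta=\sum nH_n$ with PSD kernels $H_n$, and show that large $n$ cannot account for most of $\Theta[\delta_x,\nu]$.

For (ii), we use that $\Theta[\phi\nu,\nu]=0$ for every function $\phi$ with $\phi(x)=0$. The singular part of the NTK is built from a Euclidean distance, and an algebraic identity shows that this part stays positive when weighted by the distance to $x$. The positivity is strong enough to control $\mathcal K[\nu]$. The formal statements are Theorems A.2 and A.8.

### 3.2 Optimality

**Theorem 3.2 (Informal).** *(i) On the unit sphere in any dimension $d\ge2$, there are two sequences of training sets along which $\sigma^2_{\rm NTKGP}$ has order $1/m$. Along the first $\sigma^2_{\rm NN}$ has order $m^{-2}$, and along the second it has order $m^{-3}$. For $\sigma_b=0$, the constant in Theorem 3.1(i) is optimal up to an absolute factor.*

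*(ii) If $\sigma_b>0$ and $d\ge3$, then $\sigma^2_{\rm NN}/\sigma^4_{\rm NTKGP}$ is unbounded over inputs from any nonempty open subset of $\mathbb R^d$.*

Part (i) shows that both exponents are optimal. It also shows that no function of $\sigma^2_{\rm NTKGP}$, and in particular no multiple of it, approximates $\sigma^2_{\rm NN}$ within a constant factor. Part (ii) shows that the hypothesis of Theorem 3.1(ii) cannot be dropped. The proofs are in App. B.

### 3.3 Connection with Generalization Error

Suppose that the inputs have unit norm, and let $C$ be the constant of Theorem 3.1(ii). Let the labels be noiseless values of a function $f^*$ in the reproducing kernel Hilbert space $\mathcal H_\Theta$. The error of the mean prediction is $|\nu(f^*)|\le\|f^*\|_{\mathcal H_\Theta}\sigma_{\rm NTKGP}$. By the Gaussian tail bound, with probability at least $1-\delta$ the trained network $f$ satisfies
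$$|f^*(x)-f(x)|\le\|f^*\|_{\mathcal H_\Theta}\,\sigma_{\rm NTKGP}(x|\mathcal X)+\sqrt{2C\log(2/\delta)}\ \sigma^2_{\rm NTKGP}(x|\mathcal X).$$
The initialization thus contributes at second order in $\sigma_{\rm NTKGP}$. The corresponding term in Theorem 3.3 of Hemachandra et al. (2023) is of first order.

### 3.4 Active Learning Criterion

EV-GP minimizes the average $V$ of $\sigma^2_{\rm NTKGP}$ over a test set. Let $V_{\rm NN}$ be the average of $\sigma^2_{\rm NN}$, and suppose that $\Theta(x,x)\le B$ on the test set. Theorem 3.1(i), Jensen's inequality and the bound of He et al. give
$$\frac{V^3}{8(L+1)^3B^2}\le V_{\rm NN}\le V .$$
Along any sequence of training sets, $V\to0$ is therefore necessary as well as sufficient for $V_{\rm NN}\to0$. For unit-norm inputs, both bounds of Theorem 3.1 also pass unchanged to each order statistic over the test set, such as the 90th percentile variance.

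## 4. Related Works

The inequality $\sigma^2_{\rm NN}\le\sigma^2_{\rm NTKGP}$ is contained in Proposition 2 of He et al. (2020). Plenk et al. (2026) give a one-sided analogue for classification, and Zanger et al. (2026) relate ensembles and GP posteriors to random network distillation. Chen et al. (2024) study how initialization affects the learning rate for random samples. We know of no earlier converse to the inequality of He et al. without additive error, and of no improvement of its exponent for arbitrary training sets.

By (3), $\sigma^2_{\rm NN}$ is a kriging error under a misspecified covariance. Such errors, and the related superconvergence of kernel interpolation, are usually bounded through the fill distance, with dimension-dependent constants (Tuo and Wang, 2020; Karvonen et al., 2025).

Our proofs borrow three ideas. The kernel of two networks with correlated parameters, and its relation to the NTK, appear in Avidan et al. (2023); we combine it with the standard splitting argument of real interpolation. The $n^{-3/2}$ decay of the Taylor coefficients of the NTK was obtained by complex analysis by Chen and Xu (2021), and its endpoint expansions by Bietti and Bach (2021); Lemma A.3 is a quantitative version. Positivity under a distance weight is the method by which Mayboroda and Maz'ya (2014) treat polyharmonic equations in arbitrary domains.

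## 5. Conclusion

For bias-free networks or normalized inputs, the output variance lies between the cube and the square of its GP surrogate, up to dimension-free constants, and both extremes occur. Two questions remain open. We have not optimized the power of $L$ in the upper bound. For unnormalized inputs with biases, the lower bound holds and the quartic upper bound fails when $d\ge3$, but we have not found the best upper exponent.

## A. Proof of Theorem 3.1

In the appendices, $\sigma^2$ stands for $\sigma^2_{\rm NTKGP}(x|\mathcal X)$. Since $\vartheta/\sqrt{1-\cos\vartheta}$ increases from $\sqrt2$ to $\pi/2$ on $(0,\pi/2]$, we have
$$\sqrt{2u}/\pi\le1-\rho'(1-u)\le\sqrt u/2\qquad(0\le u\le1).\tag4$$

### A.1 Relationship between $\mathcal K$ and $\Theta$

**Lemma A.1.** *There are PSD kernels $H_n$ with $\mathcal K=\sum_{n\ge1}H_n$ and $\Theta=\sum_{n\ge1}nH_n$. For every $\epsilon>0$ they satisfy*
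$$\sum_nn(1-e^{-\epsilon n})H_n(x,x)\le M\sqrt\epsilon,\qquad M=\tfrac23(L+1)^{3/2}\,\Theta(x,x).$$

*Proof.* For $\xi\in[0,1]$, define
$$\mathcal K^{(0)}_\xi=\xi\mathcal K^{(0)},\qquad\mathcal K_\xi^{(\ell+1)}=\xi\Big(\sqrt{q_\ell(y)q_\ell(z)}\,\rho(c_{\ell,\xi})+\sigma_b^2\Big),\qquad c_{\ell,\xi}=\frac{\mathcal K_\xi^{(\ell)}}{\sqrt{q_\ell(y)q_\ell(z)}} .$$
By induction and the Schur product theorem, $\mathcal K^{(\ell)}_\xi$ is a power series in $\xi$ with PSD coefficients. At $\xi=1$ it converges absolutely to $\mathcal K^{(\ell)}$. Write $\mathcal K^{(L)}_\xi=\sum_{n\ge1}\xi^nH_n$.

For $\xi<1$, the kernels $\Theta_\xi^{(\ell)}=\xi\partial_\xi\mathcal K_\xi^{(\ell)}$ satisfy
$$\Theta^{(0)}_\xi=\mathcal K^{(0)}_\xi,\qquad\Theta_\xi^{(\ell+1)}=\mathcal K_\xi^{(\ell+1)}+\xi\rho'(c_{\ell,\xi})\Theta_\xi^{(\ell)} .$$
Comparison with (2) shows that $\sum n\xi^nH_n\to\Theta$ as $\xi\uparrow1$. Hence $\Theta=\sum nH_n$, by monotone convergence on the diagonal and dominated convergence off it.

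Since $\rho(t)\ge t$, induction gives $c_{\ell,\xi}(x,x)\ge\xi^{\ell+1}$. Unrolling the last recursion and using $\Theta(x,x)=\sum_{\ell=0}^L q_\ell(x)$, we get
$$\sum_nn\xi^nH_n(x,x)\ge\Theta(x,x)\,\xi^{L+1}\prod_{j=1}^L\rho'(\xi^j).$$
Take $\xi=e^{-\epsilon}$. By (4) and $L\ge2$,
$$1-\xi^{L+1}\prod_{j=1}^L\rho'(\xi^j)\le\sqrt{(L+1)\epsilon}+\tfrac12\sum_{j=1}^L\sqrt{j\epsilon}\le\tfrac23(L+1)^{3/2}\sqrt\epsilon.\qquad\square$$

### A.2 Bounding $\sigma_{\rm NN}$ from Below

**Theorem A.2 (Formal version of Theorem 3.1(i)).** *In the setting of Sec. 2, $\sigma^6\le8(L+1)^3\,\Theta(x,x)^2\,\sigma^2_{\rm NN}(x|\mathcal X)$.*

*Proof.* Assume $\sigma>0$. By (3), $\sigma^2=\sum_nnH_n[\delta_x,\nu]$. Split each term using the factors $e^{-\epsilon n}$ and $1-e^{-\epsilon n}$. Cauchy–Schwarz gives
$$\sigma^2\le\Big(\sum_nn^2e^{-2\epsilon n}H_n(x,x)\Big)^{1/2}\sigma_{\rm NN}+\Big(\sum_nn(1-e^{-\epsilon n})^2H_n(x,x)\Big)^{1/2}\sigma .$$
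Since $\epsilon ne^{-\epsilon n}\le1-e^{-\epsilon n}$, Lemma A.1 bounds the first sum by $M/\sqrt\epsilon$. It bounds the second by $M\sqrt\epsilon$.

Choose $\epsilon$ with $M\sqrt\epsilon=\sigma^2/4$. Then $\sigma^2/2\le2M\sigma_{\rm NN}/\sigma$, so $\sigma^6\le16M^2\sigma^2_{\rm NN}$. Finally, $16\cdot\frac49\le8$. $\square$

### A.3 Taylor Coefficients on the Sphere

Until Theorem A.8, all inputs have unit norm, so that $\mathcal K$ and $\Theta$ are functions of $t=y\cdot z$. The notation $A\lesssim A'$ means $A\le c(\sigma_b)L^pA'$, where $p$ is absolute and $c(\sigma_b)$ depends only on $\sigma_b$. Write
$$\Theta=\sum_{n\ge0}a_nt^n,\qquad\mathcal K=\sum_{n\ge0}k_nt^n,\qquad D=\sqrt{1-t^2}=1-\sum_{j\ge1}b_jt^{2j}.$$
The $b_j$ are positive and of exact order $j^{-3/2}$. They satisfy $b_1=\frac12$, $\sum b_j=1$ and $b_j\le4b_{j+1}$.

**Lemma A.3.** *(a) $(n+1)^{-3/2}\lesssim a_n\lesssim(n+1)^{-3/2}$ and $0\le k_n\lesssim(n+1)^{-5/2}$.*

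*(b) There is $J=A_0+A_1t$ with $\frac1{2\pi}\le A_0,A_1\lesssim1$ such that $R=\Theta+JD=\sum e_nt^n$ satisfies $|e_n|\lesssim(n+1)^{-2}$.*

*Proof.* Put $h_\ell=\rho'(c_\ell)$. The functions $c_\ell$ and $h_\ell$ have nonnegative Taylor coefficients summing to $1$, so they are bounded by $1$ on the complex unit disc. From (2),
$$1-c_{\ell+1}=\frac{q_\ell}{q_{\ell+1}}\big(1-\rho(c_\ell)\big),\qquad q_\ell c_\ell'=h_0\cdots h_{\ell-1},\qquad\Theta=\sum_{\ell=0}^Lq_\ell c_\ell\,h_\ell\cdots h_{L-1}.\tag5$$
The term $\ell=0$ of this sum is $(t+\sigma_b^2)\mathcal K'$, and the term $\ell=L$ is $\mathcal K$. Hence
$$0\le(n+1)k_n\le a_n.\tag6$$

*Step 1: lower bounds.* Let $u_j=1-c_j(0)\in(0,1]$. Integrating (4) gives $u_{j+1}\le u_j(1-\sqrt{u_j}/4)$. Therefore $u_{j+1}^{-1/2}\ge u_j^{-1/2}+\frac18$, and $\sqrt{u_j}\le8/(j+1)$. By (4) again, $h_j(0)\ge1-\sqrt{u_j}/2\ge e^{-\sqrt{u_j}}$. Thus
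$$\prod_{j<L}h_j(0)\ge(eL)^{-8},\qquad c_\ell'(0)\gtrsim1\quad(\ell\le L).\tag7$$
The constant and linear coefficients of $h_1$ are both $\gtrsim1$. So the coefficients of $\mathcal K'=h_0\cdots h_{L-1}$ are $\gtrsim$ those of $(1+t)h_0$.

The latter are $\gtrsim(n+1)^{-3/2}$. For $\sigma_b=0$ this follows from $h_0=\frac12+\frac1\pi\arcsin t$. For $\sigma_b>0$, every coefficient of $h_0=\rho'\big((t+\sigma_b^2)/q_0\big)$ is positive, and
$$h_0'=\tfrac1\pi(1-t)^{-1/2}(1+2\sigma_b^2+t)^{-1/2}.$$
The last factor is analytic beyond the unit disc, so the coefficients of $h_0$ are asymptotic to a positive multiple of $n^{-3/2}$. Together with (6) and $k_0\ge1/\pi$, this proves the lower bound on $a_n$.

*Step 2: near $t=1$.* Let $v=\sqrt{1-t}$ and $v_\ell=\sqrt{1-c_\ell}$. We have $\rho'(1-v^2)=1-\frac2\pi\arcsin(v/\sqrt2)$. Integration gives $1-\rho(1-v^2)=\psi(v)^2$, where $\psi(v)=v+O(v^2)$ is analytic near $0$. By (5),
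$$v_0=v/\sqrt{q_0},\qquad v_{\ell+1}=\sqrt{q_\ell/q_{\ell+1}}\ \psi(v_\ell).$$
Let $\kappa>0$ be a small absolute constant. By induction, each $v_\ell$ with $\ell\le L$ is analytic on $|v|\le\kappa/L$, where it satisfies $|v_\ell|\le(1+O(\kappa/L))^\ell|v|\le2|v|$. On this disc $|c_\ell|,|h_\ell|\le1+O(1/L)$. Hence $\Theta$ is analytic in $v$ there, with $|\Theta|\lesssim1$.

The linear term of $v_\ell$ is $v/\sqrt{q_\ell}$. The linear term of $\Theta$ is therefore $-\sqrt2A_+v$, where
$$A_+=\frac1\pi\sum_{0\le\ell\le j<L}\frac{q_\ell}{\sqrt{q_j}}\ \ge\ \frac1\pi .$$
If $\sigma_b>0$, put $A_-=0$. If $\sigma_b=0$, put $A_-=\frac1\pi(h_1\cdots h_{L-1})(-1)\in[0,\frac1\pi]$; in this case $A_+=L(L+1)/(2\pi)\ge3/\pi$. Define $J$ by $J(\pm1)=A_\pm$. Then $\frac1{2\pi}\le A_0,A_1\lesssim1$.

Since $D=v\sqrt{2-v^2}$, the function $R$ has no linear term in $v$. Cauchy's estimates give $|R''(t)|\lesssim|1-t|^{-1/2}$ for $|t|<1$ with $|v|\le\kappa/(2L)$.

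*Step 3: the rest of the disc.* Consider the region $|t|<1$, $|1-t|\ge(\kappa/2L)^2$. Call $F$ *tame* if $|F|+|F'|\lesssim1$ and $|F''|\lesssim|1+t|^{-1/2}$ there. The product rule gives two facts:

- A product of at most $L+1$ uniformly tame factors, each bounded by $1$, is tame.
- If $F$ is tame and $F(-1)=0$, then $|F|\lesssim|1+t|$, and so $FD$ is tame.

Termwise estimates of the Taylor series give
$${\rm Re}(1-c_\ell)\ge c_\ell'(0)\,{\rm Re}(1-t)\ge\tfrac12c'_\ell(0)|1-t|^2,\qquad{\rm Re}(1+c_\ell)\ge2c_\ell(0).$$
For $\ell\ge1$ we have $c_\ell(0)\ge1/\pi$. With (7), this yields $|1-c_\ell^2|\gtrsim1$, and hence $|\rho''(c_\ell)|+|\rho'''(c_\ell)|\lesssim1$.

By (5), $|c_\ell'|\le1$. So $|h_\ell'|\lesssim1$ for $\ell\ge1$, while $|h_0'|\lesssim|1+t|^{-1/2}$. Differentiating the formula for $c'_\ell$ in (5) shows that every $c_\ell$ is tame. The chain rule then shows that $h_\ell$ is tame for $\ell\ge1$.

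If $\sigma_b>0$, then $h_0$ and $JD$ are tame as well, so $R$ is tame. If $\sigma_b=0$, put $U=t\,h_1\cdots h_{L-1}$ and write
$$R=\sum_{\ell=1}^Lc_\ell h_\ell\cdots h_{L-1}+(h_0-D/\pi)U+(J+U/\pi)D .$$
The function $h_0-D/\pi$ has derivative $\frac1\pi\sqrt{(1+t)/(1-t)}$, so it is tame. The function $J+U/\pi$ is tame and vanishes at $-1$. Again $R$ is tame.

*Step 4: coefficients.* We have shown that $|R''|\lesssim|1-t^2|^{-1/2}$ on the unit disc. This majorant has uniformly bounded means over circles centred at $0$. Cauchy's formula gives $n(n-1)|e_n|\lesssim1$. Also $|e_0|,|e_1|\le\Theta(1)+A_+\lesssim1$. This proves (b). The upper bound on $a_n$ follows from (b), and the one on $k_n$ then follows from (6). $\square$

Since $t^n[\mu]=\|\mu(y^{\otimes n})\|^2$, we may define the norms
$$\|\mu\|_a^2=\sum_{n\ge0}(n+1)^{-a}\,t^n[\mu],\qquad\|\mu\|_\Theta^2=\Theta[\mu].$$
They are positive for $\mu\ne0$, because polynomials interpolate arbitrary data on finite sets. In particular, residuals exist for all finite subsets of the sphere. Lemma A.3 gives
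$$\|\mu\|_{3/2}\lesssim\|\mu\|_\Theta\lesssim\|\mu\|_{3/2},\qquad\mathcal K[\mu]\lesssim\|\mu\|_{5/2}^2,\qquad|R[\zeta,\mu]|\lesssim\|\zeta\|_{3/2}\|\mu\|_{5/2}.\tag8$$

### A.4 Properties of the Distance Kernel

Fix the test point $x$. Put $s=x\cdot y$ and $r=\sqrt{1-s^2}$, and let $\tilde r$ be the same function of $z$. Note that $r$ vanishes exactly at $\pm x$. Define the PSD kernels
$$\Pi_j=\langle y^{\otimes2j}-x^{\otimes2j},\ z^{\otimes2j}-x^{\otimes2j}\rangle,\qquad G=\sum_{j\ge1}b_j\Pi_j=r+\tilde r-D,$$
$$Q=\tfrac12\Pi_1=\tfrac12(r^2+\tilde r^2-D^2),\qquad W=r\tilde r+Q+\tfrac12G^2 .$$
Each of them vanishes when either argument is $\pm x$.

**Lemma A.4.** *(a) $(r+\tilde r)\,G=W$.*

*(b) $Q\preceq G$, $\ r\tilde r\preceq G$, and $t^2G\preceq8G$.*

*(c) $\sum_{j\ge1}j^{-5/2}\Pi_j\preceq cW$ for an absolute constant $c$.*

*Proof.* Let $S=r+\tilde r$, so that $G=S-D$ and $r\tilde r+Q=\frac12(S^2-D^2)$. Part (a) is the identity $S(S-D)=\frac12(S^2-D^2)+\frac12(S-D)^2$.

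For (b), $Q$ is the first term of the series for $G$. Next,
$$r=-\sum_j b_j\langle x^{\otimes2j},\ y^{\otimes2j}-x^{\otimes2j}\rangle ,$$
so Cauchy–Schwarz and $\sum b_j=1$ give $\mu(r)^2\le G[\mu]$. Finally,
$$y^{\otimes2}\otimes(y^{\otimes2j}-x^{\otimes2j})=(y^{\otimes(2j+2)}-x^{\otimes(2j+2)})-(y^{\otimes2}-x^{\otimes2})\otimes x^{\otimes2j}.$$
Hence $t^2\Pi_j\preceq2\Pi_{j+1}+2\Pi_1$. Multiply by $b_j$, sum over $j$, and use $b_j\le4b_{j+1}$.

For (c), write $D^3=1-\frac32t^2+\sum_{j\ge2}b_j't^{2j}$, where the $b'_j$ are positive and of exact order $j^{-5/2}$. Then
$$\sum_{j\ge2}b_j'\Pi_j=3Q+D^3-r^3-\tilde r^3=3Q-3SQ+\tfrac32(r\tilde r+Q)G-\tfrac14G^3 .$$
The second equality is a polynomial identity in $r,\tilde r,D$. Since $(1+r)(1+\tilde r)$ is PSD, we have $-S\preceq1+r\tilde r$. By (b), the right side is therefore $\preceq6Q+6G^2\preceq12W$. Also $\Pi_1\preceq2W$. $\square$

Call a measure $\mu$ *balanced* if $\mu(1)=\mu(s)=0$. Every measure can be balanced by changing its masses at $\pm x$. Define the energy
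$$E(\mu)=\big((1+t)W\big)[\mu].$$

**Lemma A.5.** *Let $\mu$ be balanced.*

*(a) $|\mu(r)|+\|\mu(ry)\|+\|\mu\|_{5/2}\lesssim E(\mu)^{1/2}$.*

*(b) Let $g$ be a function with $g(\pm x)=0$ and $|\eta(g)|\le\Gamma\|\eta\|_\Theta$ for all measures $\eta$. Then $|\mu(g^2)|\lesssim\Gamma^2E(\mu)^{1/2}$.*

*Proof.* Let $T=\mu\big(y\otimes(y^{\otimes2}-x^{\otimes2})\big)$, so that $\|T\|^2=(t\Pi_1)[\mu]$. Contracting the first two slots of $T$ with $x$ gives $\mu(s^2y-sx)$. Contracting the last two gives $\mu(s^2y-y)$. The difference is $\mu(y)$, because $\mu(s)=0$. Thus $t[\mu]\le4(t\Pi_1)[\mu]$.

For $j\ge1$, the condition $\mu(1)=0$ gives $t^{2j}[\mu]=\Pi_j[\mu]$. The triangle inequality gives $t^{2j+1}[\mu]\le2(t\Pi_j)[\mu]+2\,t[\mu]$. Consequently
$$\|\mu\|_a^2\lesssim\sum_{j\ge1}j^{-a}\big((1+t)\Pi_j\big)[\mu]\qquad(a=3/2,\ 5/2).\tag9$$
Part (a) follows from (9), Lemma A.4(c) and $r\tilde r\preceq W$.

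For (b), balancing a measure $\eta$ changes neither $\eta(g)$ nor $((1+t)G)[\eta]$. So (8) and (9) with $a=3/2$ give $g(y)g(z)\preceq c\,\Gamma^2(1+t)G$, where $c\lesssim1$. By the Schur product theorem and Lemma A.4(b),
$$g(y)^2g(z)^2\preceq c^2\Gamma^4(1+t)^2G^2\preceq9c^2\Gamma^4(1+t)G^2\preceq18c^2\Gamma^4(1+t)W.\qquad\square$$

### A.5 Weighted Positivity of $\Theta$

**Lemma A.6.** *There is a constant $1\le\Lambda\lesssim1$ with the following property. If $\mu$ is balanced and $\zeta=r\mu+\zeta_+\delta_x+\zeta_-\delta_{-x}$ with $\zeta_\pm\in\mathbb R$, then*
$$\Theta[\zeta,\mu]\ge\tfrac1{8\pi}E(\mu)-\Lambda\|\zeta\|_\Theta^2,\qquad|\zeta_\pm|\lesssim\|\zeta\|_\Theta+E(\mu)^{1/2}.$$

*Proof.* Write $\Theta=JG-J(r+\tilde r)+R$. Since $G(\pm x,\cdot)=0$, symmetrization and Lemma A.4(a) give
$$(JG)[\zeta,\mu]=(JG)[r\mu,\mu]=\tfrac12(JW)[\mu]\ge\tfrac1{4\pi}E(\mu).$$
Since $\mu(1)=0$,
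$$\big(J(r+\tilde r)\big)[\zeta,\mu]=A_1\,\zeta(ry)\cdot\mu(y)+A_0\,\zeta(1)\mu(r)+A_1\,\zeta(y)\cdot\mu(ry).$$
Every factor involving $\mu$ is $\lesssim E(\mu)^{1/2}$, by Lemma A.5(a). Every factor involving $\zeta$ is $\lesssim\|\zeta\|_{3/2}$. For $\zeta(ry)$ this follows from $r=1-\sum b_js^{2j}$, which gives
$$\|\zeta(ry)\|\le t[\zeta]^{1/2}+\Big(\sum_j b_j\,t^{2j+1}[\zeta]\Big)^{1/2}.$$
By (8) and Lemma A.5(a), we also have $|R[\zeta,\mu]|\lesssim\|\zeta\|_\Theta E(\mu)^{1/2}$. Young's inequality now proves the first claim.

The second claim follows from $\zeta_++\zeta_-=\zeta(1)-\mu(r)$ and $\zeta_+-\zeta_-=\zeta(s)-\mu(rs)$. $\square$

The weight $r$ also vanishes at $-x$, so we need to control the posterior covariance at that point.

**Lemma A.7.** *If $x\notin\mathcal X$, then $|\Theta[\delta_{-x},\nu]|\lesssim\sigma^2$.*

*Proof.* If $-x\in\mathcal X$, the left side is zero. Otherwise let $\zeta$ be the residual of $-x$ given $\mathcal X\cup\{x\}$, and put $\tau=\|\zeta\|_\Theta^2$. Then $0<\tau\le\Theta(1)\lesssim1$. The function $\varphi(y)=\Theta[\delta_y,\zeta]/\tau$ vanishes on $\mathcal X\cup\{x\}$ and equals $1$ at $-x$. With $\zeta_+=\zeta(\{x\})$, it follows that
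$$0=\Theta[\zeta,\nu]=\Theta[\delta_{-x},\nu]+\zeta_+\sigma^2 .$$
It remains to prove $|\zeta_+|\lesssim1$.

Let $\mu$ be the balanced measure that equals $\zeta/r$ off $\{\pm x\}$. Then $\Theta[\zeta,\mu]=\tau\,\mu(\{-x\})$. Put $\chi=(1-s)/2$ and $g=\chi-\varphi$. The function $g$ vanishes at $\pm x$ and equals $\chi$ on $\mathcal X\cup\{x\}$. It satisfies the hypothesis of Lemma A.5(b) with $\Gamma\lesssim\tau^{-1/2}$. Since $|\mu(\chi^2)|=\frac14|\mu(s^2)|\lesssim\|\mu\|_{5/2}$, we obtain
$$|\mu(\{-x\})|=|\mu(\chi^2)-\mu(g^2)|\lesssim\tau^{-1}E(\mu)^{1/2}.$$
Lemma A.6 now gives $E(\mu)\lesssim E(\mu)^{1/2}+\tau$. Hence $E(\mu)\lesssim1$, and the second claim of Lemma A.6 gives $|\zeta_+|\lesssim1$. $\square$

### A.6 Bounding $\sigma_{\rm NN}$ from Above

**Theorem A.8 (Formal version of Theorem 3.1(ii)).** *There are an absolute constant $p$ and a function $c:[0,\infty)\to(0,\infty)$ with the following property. In the setting of Sec. 2, suppose that $\sigma_b=0$, or that all points of $\mathcal X$ have norm $\|x\|>0$. Then*
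$$\sigma^2_{\rm NN}(x|\mathcal X)\le c\big(\sigma_b/\|x\|\big)\,L^p\,\|x\|^{-2}\,\sigma^4_{\rm NTKGP}(x|\mathcal X).$$

*Proof.* Normalize all inputs and replace $\sigma_b$ by $\sigma_b/\|x\|$. In either case, the homogeneity of (2) shows that both variances are divided by $\|x\|^2$. We may thus assume unit norms. We may also assume $x\notin\mathcal X$, since otherwise $\nu=0$.

Put $\epsilon=1/(2\Lambda)$. Let $\mu$ be the balanced measure that equals $\nu/(r+\epsilon)$ off $\{\pm x\}$, and put $\zeta=\nu-\epsilon\mu$. Then $\zeta=r\mu$ off $\{\pm x\}$, so Lemma A.6 applies and gives
$$\Theta[\zeta,\nu]=\|\zeta\|^2_\Theta+\epsilon\,\Theta[\zeta,\mu]\ge\tfrac12\|\zeta\|_\Theta^2+\tfrac\epsilon{8\pi}E(\mu).$$
On the other hand, $\zeta$ is supported on $\mathcal X\cup\{\pm x\}$, and $\Theta[\delta_y,\nu]=0$ for $y\in\mathcal X$. By Lemmas A.6 and A.7,
$$\Theta[\zeta,\nu]=\zeta_+\sigma^2+\zeta_-\Theta[\delta_{-x},\nu]\lesssim\sigma^2\big(\|\zeta\|_\Theta+E(\mu)^{1/2}\big).$$
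Combining the two displays yields $\|\zeta\|_\Theta+E(\mu)^{1/2}\lesssim\sigma^2$. By (8) and Lemma A.5(a),
$$\sigma_{\rm NN}\lesssim\|\nu\|_{5/2}\le\|\zeta\|_{3/2}+\epsilon\|\mu\|_{5/2}\lesssim\sigma^2.\qquad\square$$

## B. Proof of Theorem 3.2

### B.1 Training Sets Attaining the Two Exponents

**Theorem B.1 (Formal version of Theorem 3.2(i)).** *Fix $d\ge2$, $L\ge2$, $\sigma_b\ge0$ and a unit vector $x$. Let $\mathcal X_m$ consist of one unit vector at angle $1/m$ from $x$. Let $\mathcal X'_m$ consist of the other vertices of a regular $m$-gon that is inscribed in a great circle and has $x$ as a vertex.*

*As $m\to\infty$, $\sigma^2$ has exact order $1/m$ for both sets, while $\sigma^2_{\rm NN}$ has exact order $m^{-2}$ for $\mathcal X_m$ and $m^{-3}$ for $\mathcal X'_m$. If $\sigma_b=0$, then $\limsup\sigma^2_{\rm NN}/\sigma^6\le cL^{-5}$ along $\mathcal X_m'$, where $c$ is absolute.*

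For $\sigma_b=0$ we have $\Theta(x,x)=L+1$, so Theorem A.2 bounds the last ratio below by $\frac18(L+1)^{-5}$.

*Proof.* For $\mathcal X_m$, Step 2 of Lemma A.3 gives
$$\sigma^2=\Theta(1)-\Theta(\cos\tfrac1m)^2/\Theta(1)\sim2A_+/m .$$
Also $\sigma^2_{\rm NN}\ge k_1\|\nu(y)\|^2\ge k_1\sin^2(1/m)$, and $k_1>0$ by (7). Theorem A.8 gives the matching upper bound.

For $\mathcal X_m'$, put $t=\cos\vartheta$. All $c_\ell$ and $h_\ell$ are smooth functions of $\vartheta\in[0,\pi]$. Near $0$ this follows from Step 2. Elsewhere $|c_\ell|<1$, except for $c_0$ at $\vartheta=\pi$ when $\sigma_b=0$. In that case $h_0=1-\vartheta/\pi$ and $c_1=\rho(\cos\vartheta)$ are still smooth.

Since $R'$ is bounded on $(-1,1)$, the function $\Theta=R-J\sin\vartheta$ has $\vartheta$-derivative $-A_+$ at $0$ and $A_-$ at $\pi$. The $\vartheta$-derivative of $\mathcal K$ is $-\sin\vartheta\prod_{j<L}h_j$, which vanishes at both ends. At the ends each $h_j$ has $\vartheta$-derivative at most $1/\pi$ in absolute value, so the third derivative of $\mathcal K$ there is at most $2L/\pi$ in absolute value. Integration by parts gives, for the Fourier coefficients,
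$$\hat\Theta(i)=\frac{A_++(-1)^iA_-}{\pi i^2}+O(|i|^{-3}),\qquad0\le\hat{\mathcal K}(i)\le\frac{4L}{\pi^2i^4}+O(|i|^{-5}).$$
Here $0\le A_-\le A_+/3$. Moreover, every $\hat\Theta(i)$ is positive, because every $a_n$ is.

On the full polygon $Z$, the two Gram matrices are circulant. Their eigenvalues, indexed by $-m/2<j\le m/2$, are
$$\lambda_j=m\sum_{i\equiv j\ ({\rm mod}\ m)}\hat\Theta(i),\qquad\kappa_j=m\sum_{i\equiv j\ ({\rm mod}\ m)}\hat{\mathcal K}(i).$$
As a vector on $Z$, the residual is $\nu=\sigma^2\Theta_Z^{-1}\delta_x$, and its entry at $x$ is $1$. Hence
$$\sigma^{-2}=\frac1m\sum_j\lambda_j^{-1},\qquad\sigma^2_{\rm NN}=\frac{\sigma^4}m\sum_j\frac{\kappa_j}{\lambda_j^2}.$$
For $|j|$ above a threshold independent of $m$, the eigenvalue $\lambda_j$ is within absolute factors of $mA_+/j^2$, and $\kappa_j\le c\,mL/j^4$ with $c$ absolute. The remaining indices contribute $O(1/m)$ to each sum, which is negligible.

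For large $m$, therefore, $\sigma^2$ is within absolute factors of $A_+/m$, and $\sigma^2_{\rm NN}\le c'L/m^3$ with $c'$ absolute. Theorem A.2 gives the matching lower bound. The last claim follows from $A_+=L(L+1)/(2\pi)$. $\square$

### B.2 Unnormalized Inputs with Biases

**Theorem B.2 (Formal version of Theorem 3.2(ii)).** *Let $\sigma_b>0$, $L\ge2$ and $d\ge3$, and let $\Omega\subset\mathbb R^d$ be nonempty and open. There is no constant $C$ such that $\sigma^2_{\rm NN}(x|\mathcal X)\le C\sigma^4_{\rm NTKGP}(x|\mathcal X)$ for all $x\in\Omega$ and all training sets $\mathcal X\subset\Omega$.*

*Proof.* Suppose that such a constant exists. Constants in this proof may depend on everything except the training set, the test point and the vector $p$ below. We show that a certain norm $N$ is not Euclidean, and then that the assumed bound forces it to be.

*Step 1: the local kernel.* Fix $x_0\in\Omega\setminus\{0\}$ and write $q_j=q_j(x_0)$. Since $\rho(c)=c+O((1-c)^{3/2})$, induction in (2) gives
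$$\mathcal K^{(j)}(y,z)=y\cdot z+(j+1)\sigma_b^2+O(\|y-z\|^3)$$
near $x_0$. For fixed $y,z$ it follows that
$$\arccos c_j(x_0+\epsilon y,x_0+\epsilon z)=\epsilon\, q_j^{-1/2}N_j(y-z)+o(\epsilon),\qquad N_j(v)^2=\|v\|^2-(x_0\cdot v)^2/q_j .$$
Unrolling (2), we obtain a vector $\omega$ such that
$$\Theta(x_0+\epsilon y,x_0+\epsilon z)=\Theta(x_0,x_0)+\epsilon\big(\omega\cdot(y+z)-N(y-z)\big)+o(\epsilon),\qquad N=\sum_{j<L}\frac{q_0+\dots+q_j}{\pi\sqrt{q_j}}\,N_j .$$

The norm $N$ is smooth off $0$. To see that it is not Euclidean, let $e\perp x_0$ be a unit vector. We have $N_j(e\pm x_0)=\sqrt{1+N_j(x_0)^2}$, and the plane vectors $(1,N_j(x_0))$ are not parallel for $j=0,1$. The strict triangle inequality gives $N(e\pm x_0)^2>N(e)^2+N(x_0)^2$. This violates the parallelogram law.

After conditioning on $x_0$ and dividing by $\epsilon$, the rescaled NTK converges to
$$G_N(y,z)=N(y)+N(z)-N(y-z).$$
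This kernel is strictly positive definite off $0$. Indeed, up to a linear change of variables and a positive factor, each $G_{N_j}$ equals $\int(1-e^{i\xi\cdot y})(1-e^{-i\xi\cdot z})\|\xi\|^{-d-1}d\xi$.

For $p\in\mathbb R^d$ and finite $Y\subset\mathbb R^d\setminus\{0\}$, define
$$e_Y(v)=p\cdot v-\sum_{y\in Y}\alpha_yG_N(v,y),$$
with the coefficients chosen so that $e_Y$ vanishes on $Y$. For $v\notin Y\cup\{0\}$, take $\mathcal X=\{x_0\}\cup(x_0+\epsilon Y)$, $x=x_0+\epsilon v$ and $f(y)=p\cdot(y-x_0)$. As $\epsilon\to0$,
$$\nu(f)=\epsilon\, e_Y(v)+o(\epsilon),\qquad\sigma^2\le2\epsilon N(v)+o(\epsilon).$$
The linear coefficient of $\rho$ is $\frac12$, so $\mathcal K\succeq2^{-L}(y\cdot z+\sigma_b^2)$. Hence $|\nu(f)|\le C'\|p\|\sigma_{\rm NN}$. The assumed bound now yields
$$|e_Y(v)|\le C''\|p\|\,N(v)\qquad\text{for all }Y\text{ and }v.\tag{10}$$

*Step 2: adding points at decreasing scales.* Let $n=\nabla N$ and $\Sigma=\{N=1\}$, so that $n(y)\cdot y=1$ on $\Sigma$. As $v\to0$,
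$$e_Y(v)=aN(v)+b\cdot v+o(\|v\|),\qquad(a,b)=(0,p)-\sum_{y\in Y}\alpha_y\,(1,n(y)).$$
By (10), all attainable pairs $(a,b)$ have norm $O(\|p\|)$.

Now add the point $\delta y$ to $Y$, where $y\in\Sigma$ and $\delta\downarrow0$. The new diagonal entry of the Gram matrix is $2\delta$, and the new off-diagonal entries are $O(\delta)$. So the old coefficients change by $O(\delta)$, and the new coefficient tends to $(a+b\cdot y)/2$. The closure of the set of attainable pairs is therefore invariant under every map
$$P_y(a,b)=(a,b)-\tfrac12(a+b\cdot y)\,(1,n(y)).$$

The range of $P_y$ is the hyperplane $a=-b\cdot y$, which we parametrize by $b$. On this hyperplane, $P_{y'}$ acts by $b\mapsto b-\frac12\big(b\cdot(y'-y)\big)n(y')$. Fix $y_0\in\Sigma$. The map $p\mapsto P_{y_0}(0,p)$ is an isomorphism onto the range of $P_{y_0}$.

Take products of the maps $P_y$ along finer and finer partitions of a path. In the limit, we find that the solution operators of
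$$\dot b=-\tfrac12(b\cdot\dot y)\,n(y)\tag{11}$$
are uniformly bounded over all piecewise smooth paths in $\Sigma$ that start at $y_0$.

*Step 3: boundedness forces $N$ to be Euclidean.* The solution operators for loops at $y_0$ form a bounded subgroup of $GL_d(\mathbb R)$, so they preserve an inner product. Transport this inner product by (11). We obtain a smooth field $g(y)$ of positive definite matrices on $\Sigma$ such that $b^\top g(y)b$ is constant along all solutions. Equation (11) is invariant under $y\mapsto-y$. We may thus replace $g(y)$ by $g(y)+g(-y)$ and assume that $g$ is even. Then $w=gn$ is odd.

In local coordinates on $\Sigma$, and for fixed $b$, the invariance says that $\partial_i(b^\top gb)=(b\cdot\partial_iy)(b\cdot w)$. Equality of mixed partial derivatives gives
$$(b\cdot\partial_iy)(b\cdot\partial_jw)=(b\cdot\partial_jy)(b\cdot\partial_iw)\qquad\text{for all }b.$$
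There are $d-1\ge2$ linearly independent vectors $\partial_iy$. Unique factorization of polynomials in $b$ therefore gives $\partial_iw=\lambda\,\partial_iy$, with the same scalar $\lambda$ for all $i$. Taking mixed derivatives once more gives $\partial_j\lambda\,\partial_iy=\partial_i\lambda\,\partial_jy$, so $\lambda$ is constant on the connected surface $\Sigma$. Since $w$ is odd, $w=\lambda y$. Moreover $\lambda=n^\top gn>0$.

Integration now gives $g=g_0+\frac\lambda2yy^\top$ for a constant matrix $g_0$. The relation $gn=\lambda y$ becomes $g_0n=\frac\lambda2y$. Thus $g_0$ is invertible, and
$$1=n\cdot y=\tfrac\lambda2\,y^\top g_0^{-1}y\qquad\text{on }\Sigma .$$
So $N^2$ is a quadratic form, which contradicts Step 1. $\square$
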